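# Smoothed Synthesis of Petri Net Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inductive invariants for Petri nets with an arbitrary graph and independently perturbed arc weights. We construct invariants that can be written down without any search. Under the assumptions below, they establish a given safety property with high probability whenever it holds.

For coverability, the relative noise must be at least inverse polynomial and spread over a sufficient, polynomial number of values. An existential formula of polynomial size then suffices. Two NP queries decide the problem with high probability, even with unperturbed control states, and it remains NP-hard. For reachability, we also perturb the markings. We require a weight range that is doubly exponential in the number of places and exponential in the number of transitions. An existential Presburger invariant then yields an algorithm that never errs, rarely gives up, and takes elementary time. For a fixed graph, relative noise, and failure probability, the time is polynomial. In the worst case, the two problems are EXPSPACE-complete and ACKERMANN-complete.

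## 1 Introduction

The standard proof that a system is safe is an inductive invariant. This is a set of states that contains the initial state, is closed under steps, and avoids the unsafe states. Tools restrict the shape of the set in order to find it quickly. The price is that some safe systems have no proof of the chosen shape.

For Petri nets, this price should be high. Coverability is EXPSPACE-complete [15, 19] and reachability is ACKERMANN-complete [6, 13, 14]. The latter is non-elementary already for a fixed number of places. Presburger invariants are complete [12], but the lower bounds rule out any primitive recursive bound on their size. Nevertheless, small systems of linear constraints solve many benchmarks [4, 7].

Chini and Furbach [5] met a sharp form of this contrast. They synthesize *inductive half spaces*, which come in two kinds. *Trivial* ones are inductive for a simple geometric reason. *Non-trivial* ones exploit gaps in a numerical semigroup and are much harder to find. Their tool can generate both kinds, yet every half space that it returned on their benchmark suite was trivial. This raises the question of how often safety really rests on arithmetic coincidences among the arc weights, and what is left of the complexity without them.

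We answer the question by a *smoothed analysis* [22]. An adversary picks a graph with $n$ places, $r$ transitions, and $a$ arcs. The weights are drawn independently from $[1,W]$, and no value has probability above $1/R$. For instance, the adversary may pick nominal weights to which we add uniform noise from $[0,R-1]$. The relative noise is $1/\phi$, where $\phi=W/R$. We allow a failure probability $\delta$.

Our main contributions are the following.

- We define two families of inductive invariants, $I_L$ and $J_L$, given by existential linear formulas. They extend the reasoning behind trivial half spaces. Roughly, they test whether a transition is enabled only at its first $L$, or its first and last $L$, occurrences.
- Let $R\ge 6a/\delta$ and fix the markings in advance. With probability at least $1-\delta$, the invariant $I_L$ with $L=O(ar\phi/\delta)$ is exact for coverability (Theorem 1). With the same probability, two NP queries of size polynomial in the input and $\phi/\delta$ decide the problem, even with unperturbed control states (Theorem 5). It stays NP-hard (Theorem 6).
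- Our main result concerns exact reachability. Let $W\ge L$ for an explicit $L$ with $\log L=(2n)^{O(n)}(r+\log(\phi/\delta))$. The adversary may choose the markings after seeing the weights, and we then add uniform noise from $[0,R-1]$ to each entry. With probability at least $1-\delta$, the target is reachable if and only if it lies in $J_L$ (Theorem 3). An algorithm that never errs then decides the instance in time $2^{L^{O(r)}}$ times a polynomial in the input length (Theorem 4).

These results concern the perturbed net. Noise usually destroys exact conservation laws, so the nominal net may have a different answer. We make no claim about nets with unit weights.

**Related Work.** Half spaces as Petri net invariants go back to Sankaranarayanan et al. [20] and Triebel and Sürmeli [23]. Fraca and Haddad [8] characterize continuous reachability by the state equation together with a forward and a backward firing condition. This leads to small formulas and separators [4, 3]. Our use of first and last occurrences adapts that idea. These works give sound approximations of discrete nets, whereas we also prove when an approximation is exact.

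Fränzle [9] and Asarin and Bouajjani [1] showed that robustness to noise can restore decidability for hybrid systems. Loff and Skomra [16] gave a smoothed polynomial algorithm for deterministic mean-payoff games. Soltanalian [21] showed that parameter noise does not make the verification of neural networks easy. We know of no earlier smoothed analysis of Petri net reachability or coverability.

We borrow several techniques. Lemma 1 exposes one weight at a time, as in isolation arguments [18, 2]. Lemma 5 modifies Rackoff's induction [19]. Lemma 6 is a form of the folklore fact that the state equation is exact between large markings. Pumping places up and down around a solution of the state equation is due to Mayr [17] and Kosaraju [11]. Our main step, Lemma 7, shows that random weights supply short pumps for all markings at once.

**Outline.** Section 2 introduces the model and Section 3 the invariants. We treat coverability in Section 4 and reachability in Section 5. Algorithms and lower bounds follow in Section 6. Three routine proofs are given in the appendix.

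## 2 Random Arc Weights

We fix the notation and explain, on an example, what noise does to a non-trivial half space. Then we prove the probabilistic fact on which the paper rests.

**Petri Nets.** A *graph* consists of a set $P$ of $n$ places, a set $T$ of $r$ transitions, and $a\ge1$ arcs. An arc is an *input arc* $(p,t)$ or an *output arc* $(t,p)$. For $H\subseteq T$, the sets ${}^\bullet H$ and $H^\bullet$ contain the places joined to $H$ by an input arc and an output arc, respectively. A *net* $N$ gives each arc a weight in $\mathbb N$. Weight $0$ occurs only in auxiliary nets, where the arc still counts as an arc.

The input and output weights of $t$ form vectors $t^-,t^+\in\mathbb N^n$, and $t^\Delta=t^+-t^-$. A *marking* $m\in\mathbb N^n$ *enables* $t$ if $m\ge t^-$. Firing $t$ then gives $m+t^\Delta$. We write $u\to^*v$ if $v$ is *reachable* from $u$ by firings. A marking is *coverable* if some marking at least as large is reachable. For $x\in\mathbb R^T$ let $Cx=\sum_t x(t)\,t^\Delta$. The vector $\#\sigma$ counts the transitions in a word $\sigma$, and $\mathbf 1$ is the all-ones vector.

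A net may also have $q$ *control states*. Each transition then leads from one state to another. Runs must follow paths, and the initial and final state are prescribed. We have $q=1$ unless control states are mentioned.

**Half Spaces.** An *inductive invariant* is a set of markings that contains the initial marking $m_0$ and is closed under firing. Following [5], a half space $k\cdot m\ge c$ is *trivial* for $t$ if it is

- *oriented* towards $t$, meaning $k\cdot t^\Delta\ge0$, or
- *antitone* for $t$, meaning $k\le0$ and $k\cdot t^-<c$, or
- *monotone* for $t$, meaning $k\ge0$ and $k\cdot t^+\ge c$.

**Example.** Let $m_0=(2,0,0)$ and consider three transitions, written as $t^-\mapsto t^+$:
$$t_1:(2,0,0)\mapsto(1,1,0),\qquad t_2:(0,1,0)\mapsto(1,0,0),\qquad t_3:(0,2,0)\mapsto(0,2,1).$$
The half space $2m(1)+3m(2)+6m(3)\le5$ is inductive and shows that $t_3$ never fires. It is non-trivial for $t_1$. Firing $t_1$ raises the left-hand side by one, and this is harmless only because no marking that enables $t_1$ has value $5$.

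Now multiply the weights and $m_0$ by $100$. If $t_1$ puts $99$ tokens on the first place instead of $100$, the net stops after $t_1t_2$. If it puts $101$, each round gains a token and $t_3$ eventually becomes enabled. In both cases, a bounded number of firings reveals the answer.

**Perturbations.** Fix positive integers $R\le W$ and a number $0<\delta<1$. A *random net* on a given graph has independent integer weights in $[1,W]$, each taking every value with probability at most $1/R$. We set
$$\phi=W/R,\qquad b=(r+1)W.$$
All entries of $t^\Delta$ lie in $[-W,W]$. Hence, for each place $p$,
$$y-\mathbf 1\le z\le y\quad\text{implies}\quad (Cz)(p)\ge (Cy)(p)-rW.\tag{1}$$

Let $\lambda\ge1$ be an integer. The net $N^{+\lambda}$ arises from $N$ by raising all output weights and lowering all input weights by $\lambda$. The net $N^{-\lambda}$ does the opposite. In both, negative weights are replaced by $0$.

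A property of nets is *increasing* if it is preserved by raising output weights and lowering input weights. Coverability is an example, while reachability is not. An increasing property is *$\lambda$-stable* at $N$ if it has the same truth value in $N^{-\lambda}$ and $N^{+\lambda}$.

**Lemma 1.** *A fixed increasing property fails to be $\lambda$-stable at a random net with probability at most $2a\lambda/R$.*

*Proof.* Turn $N^{-\lambda}$ into $N^{+\lambda}$ one arc at a time, in a fixed order. If the property is not stable, one of these changes makes it true. Fix an arc and condition on all other weights. The truth value at this stage is then a monotone function of the weight put on the arc. It changes between $\theta-1$ and $\theta$ for at most one integer $\theta$, which does not depend on the random weight $w$ of the arc. The change matters only if $w-\lambda<\theta\le w+\lambda$. This leaves $2\lambda$ values of $w$. Summing over the arcs gives the bound. ∎

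## 3 Generating Invariants

Trivial half spaces use little information about a run. Orientation does not refer to enabledness at all. An antitone half space only needs that the first occurrence of a transition is enabled, and a monotone one only needs the last. We obtain stronger invariants by testing $L\ge1$ occurrences. The lemmas of this section hold for all weights and are proven in Appendix A.

We begin with the invariant for coverability. Let $\alpha$ range over the words that contain each transition at most $L$ times. Let $H_\alpha$ be the set of transitions that occur exactly $L$ times. Starting from $D_\varepsilon=\{m_0\}$, define subsets of $\mathbb R^n$ by
$$D_{\alpha t}=\{v+t^\Delta+Cx \mid v\in D_\alpha,\ v\ge t^-,\ x\in\mathbb R_{\ge0}^T,\ \operatorname{supp}(x)\subseteq H_{\alpha t}\}.$$
So a transition that has fired $L$ times may be used in arbitrary real amounts and without a test. We set $I_L=\mathbb N^n\cap\bigcup_\alpha D_\alpha$.

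**Lemma 2.** *The set $I_L$ is an inductive invariant. Each non-empty $D_\alpha$ is a finite intersection of half spaces oriented towards all of $H_\alpha$. An existential formula of linear real arithmetic for $I_L$ can be built in time polynomial in $L$ and the input length.*

For reachability, we need integer amounts and both ends of a run. Let $u$ be a marking and $\sigma=t_1\dots t_\ell$ any word over $T$. Position $j$ is *legal at $u$* if
$$u+t_1^\Delta+\dots+t_{j-1}^\Delta\ge t_j^-.$$
The word is *guarded at $u$* if the first $L$ and the last $L$ occurrences of each transition are legal. It then *leads to* $u+C\#\sigma$, which is a marking because the last position is legal. The word is *rich* if it splits into two parts that each contain every transition of $\sigma$ at least $L$ times.

**Definition 1.** A *block* is a guarded word that is rich or has length one. The set $J_L(m_0)$ contains the markings to which a sequence of blocks leads from $m_0$.

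**Lemma 3.** *The set $J_L(m_0)$ is an inductive invariant. It lies in every half space that contains $m_0$ and is trivial for all transitions. Each of its markings is obtained with at most $(2L)^r$ blocks. It has an existential Presburger formula with $(2L)^r(nrL)^{O(1)}$ variables and atoms, constructible in time polynomial in this number and the input length.*

In the worst case, no level $L$ is exact. In the unperturbed example, the word
$$(t_1t_2)^L\,t_1t_1\,t_3^{2L}\,t_2t_2\,(t_1t_2)^L$$
is a block, since its only illegal position is occurrence $L+2$ of $t_1$. It leads to the unreachable marking $(2,0,2L)$. Thus $J_L$ misses what the non-trivial half space proves. We will show that this is rare.

## 4 Coverability

We first show that the error of $I_L$ is absorbed by a small change of the weights. A transition is exempt from tests only after $L$ firings. In $N^{+\lambda}$, these firings have left $\lambda L$ spare tokens on each of its output places, which pay for all tests that were skipped.

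**Lemma 4.** *Let $N$ have weights at most $W$ and let $\lambda L\ge b$. Let $v\in D_\alpha$ with $v\ge0$. Using only transitions of $\alpha$, the net $N^{+\lambda}$ reaches from $m_0$ a marking $m\ge v$ with $m(p)\ge\lambda L-rW$ for all $p\in H_\alpha^\bullet$.*

*Proof.* Unfolding the definition of $D_\alpha$ gives a non-decreasing curve of vectors $y\in\mathbb R_{\ge0}^T$. It starts at $0$ and ends with $m_0+Cy=v$. Call $t$ *saturated* once $y(t)\ge L$. The curve has two kinds of pieces. A *discrete piece* adds $1$ to $y(t)$ for an unsaturated $t$ with $m_0+Cy\ge t^-$. A *linear piece* raises only saturated entries. Both ends of a linear piece satisfy $m_0+Cy\ge0$, so the whole piece does.

In $N^{+\lambda}$, we fire $t$ whenever $y(t)$ reaches a new integer, breaking ties arbitrarily. Consider the moment before a firing, or the end of the curve. For a discrete piece, take $y$ before the increment. Let $z$ count the firings so far and let $m$ be the current marking. We have $y-\mathbf 1\le z\le y$. Moreover, $z(t)=y(t)$ for unsaturated $t$ and $z(t)\ge L$ for saturated $t$. Below, $C$ and $t^-$ refer to $N$. Fix a place $p$.

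Assume that $p$ is an output place of a saturated transition. By (1),
$$m(p)\ge(m_0+Cz)(p)+\lambda L\ge(m_0+Cy)(p)+\lambda L-rW.$$
Since $\lambda L-rW\ge W$, the place does not block the next firing. At the end of the curve, both claims hold for $p$.

Otherwise, each saturated $h$ has $h^\Delta(p)=-h^-(p)\le0$. Hence
$$m(p)\ge(m_0+Cz)(p)\ge(m_0+Cy)(p).$$
This settles discrete pieces and the end of the curve. If $h$ is about to fire on a linear piece, then $z(h)=y(h)-1$. We then even have $m(p)\ge(m_0+Cy)(p)+h^-(p)\ge h^-(p)$. ∎

Together with stability, the lemma shows that a polynomial level suffices.

**Theorem 1.** *Fix markings $m_0,m_f$ and draw a random net with $R\ge2a/\delta$. Let $L=\lceil4a(r+1)\phi/\delta\rceil$. With probability at least $1-\delta$, the marking $m_f$ is coverable if and only if $I_L$ contains a marking $m\ge m_f$.*

*Proof.* Let $\lambda=\lfloor\delta R/(2a)\rfloor$. Then $\lambda\ge\delta R/(4a)$ and so $\lambda L\ge b$. If $m_f$ is coverable, $I_L$ contains such an $m$ by Lemma 2. If $I_L$ contains such an $m$, then $m_f$ is coverable in $N^{+\lambda}$ by Lemma 4. By Lemma 1, coverability is $\lambda$-stable with probability at least $1-\delta$. In that case, $m_f$ is coverable in $N$. ∎

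Spare tokens also shorten runs. Rackoff's induction waits until some place is large and then ignores that place. With spare tokens, a place becomes large merely by being used often. This makes the recurrence linear.

We say that $t$ *affects* $p$ if an arc between them has positive weight in $N^{-\lambda}$. This includes all input arcs. Every run of $N^{-\lambda}$ is a run of $N$, and each firing that affects $p$ leaves at least $\lambda$ additional tokens on $p$ in $N$.

**Lemma 5.** *Let $N$ have at most $n$ places, $q$ control states, and input weights at most $V$. Let $c,Z\ge1$ be integers with $m_f\le cV\mathbf 1$ and $\lambda Z\ge V$. If $N^{-\lambda}$ covers $m_f$ from $u$, then $N$ does so with fewer than $(nqZ+1)^n(c+q)$ firings.*

*Proof.* Let $h_i=(nqZ+1)^i(c+q)$. We show by induction that $h_i-c$ firings suffice for $i\le n$ places. For $i=0$, a shortest path to the final state has fewer than $q=h_0-c$ transitions.

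For $i>0$, take a shortest covering run of $N^{-\lambda}$. Any $q$ consecutive firings include one that affects some place, as otherwise a configuration repeats. If the run has at most $nqZh_{i-1}$ firings, we are done.

Otherwise, its first $nqZh_{i-1}$ firings affect some place $p$ at least $Zh_{i-1}$ times. We fire them in $N$. The resulting marking dominates the one in $N^{-\lambda}$ and has at least $Vh_{i-1}$ tokens on $p$. We delete $p$ and apply the induction hypothesis. It gives a continuation with at most $h_{i-1}-c$ firings. Each of them needs at most $V$ tokens from $p$. So $p$ never blocks and ends with at least $cV$ tokens. The total length is at most $h_i-c$. ∎

## 5 Reachability

Lemma 1 does not apply to reachability, because changing a weight changes where a run ends. We therefore keep the weights and reorder each block into a proper run. The new run fills the relevant places, fires most transitions while they are full, and drains them again. Filling is a coverability problem, and draining is one in the reversed net.

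Throughout the section we set
$$Q=\lceil2^{r+5}(a+n)(r+1)\phi/\delta\rceil,\qquad L=Q^{(12n^2)^{n+1}},\qquad s=\lceil b/Q\rceil,\tag{2}$$
and we assume $W\ge L$. Note that $L$ depends only on the graph, $\phi$, and $\delta$. Since $Q\le b$, we have
$$s\le 2b/Q\le\delta R/(4n).\tag{3}$$

We start with the middle part of the run. A *jump* leads from a marking $u$ to a marking $v=u+Cx$ with $x\in\mathbb N^T$. It requires $u(p),v(p)\ge b$ for all $p\in{}^\bullet H\cap H^\bullet$, where $H=\operatorname{supp}(x)$.

**Lemma 6.** *If a jump leads from $u$ to $v$, then $u\to^*v$.*

*Proof.* Let $y$ move linearly from $0$ to $x$ and fire $t$ whenever $y(t)$ reaches a new integer. By (1), a place in ${}^\bullet H\cap H^\bullet$ always holds at least $b-rW=W$ tokens. A place outside ${}^\bullet H$ is never needed. A place outside $H^\bullet$ receives no tokens and ends with a non-negative number, so it never blocks. ∎

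### 5.1 Pumping

The following property lets us fill the places at the beginning of a rich block, given $s$ extra tokens per place.

**Definition 2.** A net is *pumping* if the following holds for every marking $u$, every $H\subseteq T$, and every $\sigma\in H^*$. Suppose that each $t\in H$ occurs at least $L$ times in $\sigma$ and that its first $L$ occurrences are legal at $u$. Then at most $L$ firings from $H$ lead from $u+s\mathbf 1$ to a marking with at least $b$ tokens on each place of $H^\bullet$.

The difficulty is that the definition speaks about infinitely many markings, while Lemma 1 handles one property at a time. We reduce to finitely many properties by rounding the small entries of $u$ and deleting the large ones.

**Lemma 7.** *A random net with $W\ge L$ is pumping with probability at least $1-\delta/4$.*

*Proof.* Let $\beta_0=Q$. For $0\le i\le n$ define
$$Z_i=\beta_i^{4n},\qquad\lambda_i=\lceil b/Z_i\rceil,\qquad\beta_{i+1}=Z_i^{3n}.$$
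Then $\beta_{n+1}=L$. From $2Z_i\le L\le b$ we get $\lambda_i\le2b/Z_i$ and $\lambda_iL\ge2b$.

A *test of scale $i$* consists of sets $H\subseteq T$ and $B\subseteq P$ and a vector $g\in\{0,s,2s,\dots,\beta_iQs\}^B$. A net *passes* the test if its restriction to $B$ and $H$ can reach, from $g$, a marking with at least $b$ tokens on each place of $B\cap H^\bullet$. Passing is an increasing property.

There are $2^r(\beta_iQ+2)^n\le2^r\beta_i^{3n}$ tests of scale $i$. By Lemma 1, the probability that some test of some scale $i$ is not $\lambda_i$-stable is at most
$$\sum_{i=0}^n2^r\beta_i^{3n}\cdot\frac{4ab}{Z_iR}\ \le\ 2^{r+2}a(r+1)\phi\sum_{i=0}^n\frac1{\beta_i}\ \le\ \frac{2^{r+3}a(r+1)\phi}{Q}\ \le\ \frac\delta4.$$

Assume that all tests are stable, and let $u,H,\sigma$ be as in Definition 2. Among the $n+1$ disjoint intervals $[\beta_ib,\beta_{i+1}b)$, we choose one that contains no entry of $u$. Let $B=\{p\mid u(p)<\beta_ib\}$. Let $g$ be the restriction of $u$ to $B$, rounded up to multiples of $s$. Since $b\le Qs$, the triple $(H,B,g)$ is a test of scale $i$.

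We show that $N^{+\lambda_i}$ passes it. Let $\alpha$ be the subsequence of $\sigma$ formed by the first $L$ occurrences of each transition, so that $H_\alpha=H$. Cut $\sigma$ after the last of these positions. This prefix takes $u$ to a non-negative vector in $D_\alpha$, where $D_\alpha$ is built with initial marking $u$. By Lemma 4, the net $N^{+\lambda_i}$ can use $H$ to put at least $\lambda_iL-rW\ge b$ tokens on all of $H^\bullet$, starting from $u$. This remains possible after restricting to $B$ and raising the start marking to $g$.

By stability, $N^{-\lambda_i}$ passes the test as well. We apply Lemma 5 to the restriction of $N$, with $q=1$, $V=W$, $c=r+1$, and $Z=Z_i$. It gives a run $\pi\in H^*$ from $g$ that puts $b$ tokens on all of $B\cap H^\bullet$. Since $Z_i\ge n+r+2$,
$$|\pi|<(nZ_i+1)^n(r+2)\le Z_i^{2n+1}\le\beta_{i+1}\le L.$$

Finally, we fire $\pi$ in the whole net from $u+s\mathbf 1$. On $B$, this marking dominates $g$. By the choice of $i$, each place outside $B$ starts with at least $\beta_{i+1}b$ tokens. It loses at most $W\le b$ per firing and therefore keeps at least $b$ throughout. So $\pi$ is the required run. ∎

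### 5.2 Completeness

A *certificate* for $(u,v)$ is a sequence of at most $(2L+1)(2L)^r$ firings and jumps that leads from $u$ to $v$. By Lemma 6, it proves $u\to^*v$. The next theorem says that $J_L$ describes the entire reachability relation of a random net, up to $s$ borrowed tokens per place.

**Theorem 2.** *Let $L,s$ be as in (2) and let $W\ge L$. With probability at least $1-\delta/2$, a random net satisfies the following for all markings $u,v$. If $v\in J_L(u)$, then $(u+s\mathbf 1,v+s\mathbf 1)$ has a certificate.*

*Proof.* The *reversed net* swaps $t^-$ and $t^+$ for each $t$. It is a random net on the reversed graph. By Lemma 7, both nets are pumping with probability at least $1-\delta/2$. Assume that they are.

By Lemma 3, it suffices to turn a single block $\sigma$ from $u$ to $v$ into at most $2L+1$ firings and jumps from $u+s\mathbf 1$ to $v+s\mathbf 1$. A block of length one is a firing. So let $\sigma$ be rich and let $H$ be its set of transitions.

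Pumping gives a run $\pi\in H^*$ with $|\pi|\le L$ from $u+s\mathbf 1$ to a marking $u'$ that is at least $b$ on $H^\bullet$.

A vector $w$ satisfies $w\ge t^-$ if and only if $w+t^\Delta\ge t^+$. Hence, in the reversed net, the mirror image of $\sigma$ is guarded at $v$. We pump there and read the result backwards. This gives a run $\rho\in H^*$ of $N$ with $|\rho|\le L$. It ends in $v+s\mathbf 1$ and starts in a marking $v'$ that is at least $b$ on ${}^\bullet H$.

Let $x=\#\sigma-\#\pi-\#\rho$. Each transition of $H$ occurs at least $2L$ times in $\sigma$. So $x\ge0$, and its support lies in $H$. Moreover, $v'=u'+Cx$. Thus a jump leads from $u'$ to $v'$. ∎

It remains to remove the borrowed tokens. This is the purpose of the noise on the markings. A *random instance* is generated as follows.

1. A random net is drawn.
2. Markings $\bar m_0,\bar m_f$ are chosen. They may depend on the weights in any way.
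3. We set $m_0=\bar m_0+\xi$ and $m_f=\bar m_f+\zeta$, with fresh vectors $\xi,\zeta$ that are uniform in $\{0,\dots,R-1\}^n$. They are either equal or independent.

The case $\xi=\zeta$ preserves $m_f-m_0$. The adversary can then ensure that the state equation $m_f=m_0+Cx$ has a solution in $\mathbb N^T$.

**Theorem 3.** *Let $L$ be as in (2) and let $W\ge L$. With probability at least $1-\delta$, the following are equivalent for a random instance:*

1. *$(m_0,m_f)$ has a certificate;*
2. *$m_f$ is reachable from $m_0$;*
3. *$m_f\in J_L(m_0)$.*

*Proof.* The implications from 1 to 2 and from 2 to 3 always hold, by Lemmas 6 and 3. Condition on a net that satisfies Theorem 2 and on $\bar m_0,\bar m_f$. If 3 holds and 1 fails, then $(m_0+s\mathbf 1,m_f+s\mathbf 1)$ has a certificate while $(m_0,m_f)$ has none. We bound the probability of this event.

Add the $s$ tokens to both markings one place at a time, in a fixed order. A certificate first appears at some place $p$. Fix $p$ and condition on the noise of all other places.

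Certificates are preserved by adding the same non-negative vector to all their markings. So for each value of $\xi(p)-\zeta(p)$, the existence of a certificate is monotone in $\xi(p)$. Hence adding $s$ tokens creates one for at most $s$ values of $\xi(p)$. This has probability at most $s/R$ if $\xi=\zeta$, and at most $(2R-1)s/R^2$ if they are independent.

Summing over the places gives at most $2ns/R$, which is at most $\delta/2$ by (3). Theorem 2 contributes another $\delta/2$. ∎

## 6 Deciding Safety

We turn the results into algorithms and then examine their limits. An algorithm is *errorless* if, on every input, it either answers correctly or gives up. The input includes $W$, $R$, and $\delta$, and numbers are written in binary.

### 6.1 Algorithms

For reachability, we search for a certificate and test the invariant. We use Kannan's result [10] that feasibility of an integer linear program with $d$ variables and bit length $\ell$ is decidable in time $d^{O(d)}\ell^{O(1)}$.

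**Theorem 4.** *Let $L$ be as in (2) and let $W\ge L$. There is an errorless algorithm for reachability that gives up on a random instance with probability at most $\delta$. On inputs of length $\ell$, it takes time $2^{L^{O(r)}}\ell^{O(1)}$.*

*Proof.* We answer yes if there is a certificate and no if $m_f\notin J_L(m_0)$. Both answers are correct. By Theorem 3, one of them applies with probability at least $1-\delta$.

Each firing and each jump is described by a Boolean combination of $(nr)^{O(1)}$ linear constraints. Together with Lemma 3, both questions become existential Presburger formulas with $L^{O(r)}$ variables and inequalities. We enumerate the truth values of the inequalities and solve the resulting integer programs. ∎

Since $L\le W$, the time is at most doubly exponential in the input length. It is polynomial if the graph, $\phi$, and $\delta$ are fixed. For a fixed number of places, the assumption $W\ge L$ asks for only $O(r+\log(\phi/\delta))$ bits per weight.

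For coverability, we can keep the control flow exact. A *step* from a marking $u$ is a path $\sigma$ through the control states with $u\ge\sum_t\#\sigma(t)\,t^-$. All tokens that it needs are present at its start, so it can be fired. The next lemma, proven in Appendix B, splits the run of Lemma 5 into few steps.

**Lemma 8.** *Let $N$ have $q$ control states and input weights at most $W$, and let $\lambda\le W$. Set*
$$Z=\lceil2W/\lambda\rceil,\qquad X=(nqZ+1)^n\bigl(1+q+\max_p m_f(p)\bigr).$$
*If $N^{-2\lambda}$ covers $m_f$, then $N$ covers it with at most $X$ firings that form at most $2n(Z\lceil\log_2X\rceil+1)+1$ steps.*

**Theorem 5.** *Fix the initial and target configuration and let $R\ge6a/\delta$. There is an errorless algorithm for coverability in nets with control states that gives up on a random net with probability at most $\delta$. It takes time polynomial in the input length and $\phi/\delta$ and makes two NP queries.*

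*Proof.* Let $\lambda=\lfloor\delta R/(6a)\rfloor$, so that $Z=O(a\phi/\delta)$. The existence of a run as in Lemma 8 is an NP query. We guess the end states and the transition counts of each step in binary. By Euler's theorem, we can check in polynomial time that the counts belong to a path. The remaining conditions are linear inequalities.

We give up if some input weight is below $2\lambda$. This has probability at most $2a\lambda/R$. Otherwise $(N^{+2\lambda})^{-2\lambda}=N$, and we pose the query for $N$ and for $N^{+2\lambda}$. If the first succeeds, the target is coverable. If the second fails, the target is not coverable, by Lemma 8.

In the remaining case we give up. The target is then coverable in $N^{+2\lambda}$ but, again by Lemma 8, not in $N^{-2\lambda}$. By Lemma 1, this has probability at most $4a\lambda/R$. The total is at most $6a\lambda/R\le\delta$. ∎

### 6.2 Complexity

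The NP queries in Theorem 5 cannot be avoided unless NP has randomized polynomial-time algorithms. The reason is a reduction that tolerates constant relative noise.

**Theorem 6.** *Given a CNF formula and $R\ge1$, one can construct a graph and markings $m_0,m_f$ in polynomial time with the following property. For all weights in $[2R,3R-1]$, the marking $m_f$ is coverable if and only if the formula is satisfiable.*

*Proof.* We take a place with $3R$ tokens for each variable and an empty place for each clause. Each literal is a transition. It has an input arc from its variable and output arcs to the clauses containing it. For each variable, either literal can fire, but two firings would need at least $4R$ tokens. Hence runs correspond to partial assignments. The target asks for one token on each clause place. ∎

Some lower bound on $R$ is also necessary. Both problems keep their worst-case hardness on nets with unit weights and at most $d$ arcs per transition, for a constant $d$. Take such a net and multiply its markings by $R$. Replace each of its $r$ transitions by $\lceil R^{d+2}\ln(r/\delta)\rceil$ copies. Draw output weights uniformly from $[1,R]$ and input weights from $[R,2R-1]$. Call a copy *exact* if all its weights equal $R$. With probability at least $1-\delta$, each transition has an exact copy.

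No copy needs less or produces more than an exact one, so coverability is preserved. For reachability, we join each copy to a private place by an input and an output arc. The same probability bound holds with these two arcs. In $\bar m_0$ and $\bar m_f$, the private place has $R$ tokens if the copy is exact and none otherwise. Only exact copies can fire, and noise $\xi=\zeta$ below $R$ has no effect. Hence both problems remain as hard as in the worst case, under randomized reductions, when $R$ is a small power of the size of the graph.

## 7 Conclusion and Outlook

We extended the reasoning behind trivial half spaces to two families of inductive invariants and proved them exact with high probability under random arc weights. With inverse polynomial relative noise spread over enough values, coverability needs only two NP queries. With a large weight range and perturbed markings, reachability takes elementary time.

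Three questions remain open. Our reachability theorem needs a weight range that is doubly exponential in the number of places, while we only show that a polynomial range is necessary. It also does not allow unperturbed control states, as Theorem 5 does. Finally, we do not know whether the noise on the markings can be dropped.

## Appendix

### A Proofs for Section 3

*Proof of Lemma 2.* Firing $t\in H_\alpha$ from a marking in $D_\alpha$ stays in $D_\alpha$. Firing any other $t$ leads into $D_{\alpha t}$. So $I_L$ is inductive.

By induction, each $D_\alpha$ is a rational polyhedron. Suppose it is non-empty and satisfies $k\cdot v\ge c$. It is closed under adding $h^\Delta$ for $h\in H_\alpha$, which forces $k\cdot h^\Delta\ge0$.

The formula describes $rL$ rounds. In each round, variables with values in $\{0,1\}$ select at most one transition, which is tested and applied. Then $Cx$ is added for a fresh real vector $x\ge0$. Each transition is selected at most $L$ times in total, and $x(h)>0$ is allowed only if $h$ has been selected $L$ times so far. ∎

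*Proof of Lemma 3.* An enabled transition is a block, so $J_L(m_0)$ is inductive. For the other claims, note that a concatenation of consecutive guarded words is guarded. Indeed, each of the first or last $L$ occurrences in the whole word is also one in its own part.

Consider a half space $k\cdot m\ge c$ that contains $m_0$ and is trivial for all transitions. Let $\sigma$ be guarded at $m_0$. If the half space is oriented towards all transitions of $\sigma$, then $\sigma$ ends inside it. Otherwise, $k\ne0$ and either $k\le0$ or $k\ge0$.

- Let $k\le0$. The first position with a non-oriented transition $t$ is legal, and the vector before it lies in the half space. This contradicts $k\cdot t^-<c$.
- Let $k\ge0$. The last position with a non-oriented transition $t$ is legal. The vector after it is at least $t^+$ and hence lies in the half space. The remaining transitions are oriented, so $\sigma$ ends inside it.

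Next, take a shortest sequence of blocks leading to a given marking. Its blocks are non-empty. No concatenation of two or more consecutive blocks is rich, since it would be a block itself. Let $f(j)$ be the largest number of consecutive blocks that together use at most $j$ distinct transitions. Then $f(0)=0$.

Suppose that $2L(f(j-1)+1)$ consecutive blocks use at most $j$ transitions. Split them into $2L$ consecutive groups of equal size. Each group uses all $j$ transitions, so the concatenation is rich, a contradiction. Hence $f(j)+1\le2L(f(j-1)+1)$, and so $f(r)<(2L)^r$.

It remains to describe one rich block by a formula. Let $H$ be its set of transitions and $\ell=L|H|$. The rich blocks with this set are exactly the words
$$t_1w_1t_2\cdots w_{2\ell-1}t_{2\ell}$$
that satisfy three conditions:

- Both $t_1\dots t_\ell$ and $t_{\ell+1}\dots t_{2\ell}$ contain each transition of $H$ exactly $L$ times.
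- Each transition of $w_j$ occurs at least $L$ times in $t_1\dots t_j$ and at least $L$ times in $t_{j+1}\dots t_{2\ell}$.
- The displayed positions $t_j$ are legal.

The conditions and the final marking depend on $w_j$ only through $\#w_j$. We use integer variables for these vectors and variables in $\{0,1\}$ to select $H$ and the $t_j$. This gives $(nrL)^{O(1)}$ variables and atoms. We add the alternatives of a single firing and of the empty word, and chain $(2L)^r$ copies. ∎

### B Proof of Lemma 8

We have $(N^{-\lambda})^{-\lambda}=N^{-2\lambda}$. Lemma 5, applied to $N^{-\lambda}$ with $V=2W$ and $c=1+\max_p m_f(p)$, gives a covering run $\sigma$ of $N^{-\lambda}$ with at most $X$ firings. It is also a covering run of $N$.

Let $\mu_0=1$ and $\mu_{j+1}=\mu_j+\lfloor\mu_j/Z\rfloor+1$. For each place $p$ and each $j$, mark the $\mu_j$-th firing of $\sigma$ that affects $p$, if it exists. Since $\mu_j\ge(1+1/Z)^j\ge2^{j/Z}$, at most $n(Z\lceil\log_2X\rceil+1)$ firings are marked. Each marked firing is a step on its own.

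We show that each maximal unmarked factor of $\sigma$ is a step of $N$. Fix a place $p$. If no firing of the factor affects $p$, the factor needs no tokens from it. Otherwise, let $j$ be maximal such that the $\mu_j$-th firing affecting $p$ precedes the factor. Such a $j$ exists because $\mu_0=1$.

At the start of the factor, $p$ holds at least $\lambda\mu_j$ tokens in $N$. The factor has at most $\mu_j/Z$ firings that affect $p$. Together they need at most $W\mu_j/Z\le\lambda\mu_j$ tokens from $p$, so the factor is a step. The number of unmarked factors exceeds the number of marks by at most one, which gives the bound. ∎
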